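\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\mathscr L}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Wcal}{\mathcal W}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\bary}{bary}
\DeclareMathOperator{\supp}{supp}

\title{The Bass Gradient Flow at Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backhoff-Veraguas, Pammer and Schachermayer obtain the Bass martingale between two measures $\mu\le_{cx}\nu$ as the limit of a gradient flow in $L^2$. We ask what this flow does when Brownian noise of temperature $\tau>0$ is added to it. The noise turns out not to disturb the constraints: every equilibrium gives an exact martingale transport from $\mu$ to $\nu$.

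Our main result holds in every dimension and for all marginals with finite second moments. The noisy flow converges modulo translations if and only if $(\mu,\nu)$ is irreducible. The limit does not depend on the initial value, even though there can be several equilibria when $d\ge2$. It solves the martingale Benamou--Brenier problem up to an error $d\tau$. As $\tau$ runs from $0$ to $\infty$, it moves continuously from stretched Brownian motion to an affinely equivariant martingale transport built from moment measures.
\end{abstract}

\section{Introduction}

\subsection{Martingale optimization problem}

We fix $\mu,\nu\in\Pcal_2(\R^d)$ in convex order. Passing to an affine subspace if necessary, we assume that $\nu$ is not carried by a hyperplane, and we let $I$ be the interior of the convex hull of $\supp\nu$. We write $\Mcal(\mu,\nu)$ for the set of martingale transports, that is, of couplings $\pi=\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ with $\bary(\pi_x)=x$. Let $\gamma$ be the standard Gaussian measure, and let $\MCov(p,q)$ be the maximum of $\int y\cdot z$ over the couplings of $p$ and $q$. The martingale Benamou--Brenier problem, in its static form, is
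\begin{equation}\label{eq:P}
P(\mu,\nu):=\sup_{\pi\in\Mcal(\mu,\nu)}\int\MCov(\pi_x,\gamma)\,\mu(dx).
\end{equation}
By \cite[Theorem 2.2]{BBHK} it has a unique optimizer $\pi^{\rm SBM}$, the joint law of the endpoints of stretched Brownian motion.

\begin{definition}
The pair $(\mu,\nu)$ is \emph{irreducible} if, whenever $\mu(A)>0$ and $\nu(B)>0$, some $\pi\in\Mcal(\mu,\nu)$ charges $A\times B$.
\end{definition}

\subsection{Bass couplings and the Bass gradient flow}

A martingale transport is a \emph{Bass coupling} if it is the law of $(\nabla w*\gamma(B),\nabla w(B+\Gamma))$, where $w$ is convex and $B$ is independent of $\Gamma\sim\gamma$. For irreducible pairs $\pi^{\rm SBM}$ is of this form \cite{BBST}. Beiglb\"ock, Hasenbichler and Pammer found that the converse needs an integrability condition \cite[Theorems 1.1 and 1.5, Propositions 2.1 and 2.2]{BHP}:

\begin{theorem}\label{thm:BHP}
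If $\kappa\in\Mcal(\mu,\nu)$ is a Bass coupling, then $\nabla w*\gamma$ is injective and $\kappa_x$ is equivalent to $\nu$ for $\mu$-a.e.\ $x$. If $B\in L^2$, then $\kappa=\pi^{\rm SBM}$. For every $d\ge2$ there is a compactly supported irreducible pair with a Bass coupling $\kappa\neq\pi^{\rm SBM}$.
\end{theorem}

Fix $X\sim\mu$. In \cite{BPS} the Bass functional of \cite{BST} is lifted to the convex functional $V(Z)=\MCov(\Law(Z)*\gamma,\nu)-\E[Z\cdot X]$ on $L^2$, whose gradient flow is
\[
\frac{dZ_t}{dt}=X-\nabla v_t*\gamma(Z_t).
\]
Here and below $\nabla v_t$ is the Brenier map from $\Law(Z_t)*\gamma$ to $\nu$. Rest points of this flow give Bass couplings. It is proved in \cite{BPS} that the flow converges in norm if the pair is irreducible, $\nu$ has compact support, and $\supp\mu\subset I$.

\subsection{Adding noise}

Let $(X,Z_0)$, a Brownian motion $W$, and $\Gamma\sim\gamma$ be independent, with $X\sim\mu$ and $Z_0\in L^2$.

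\begin{definition}
The \emph{Bass flow at temperature} $\tau>0$ is the solution of
\begin{equation}\label{eq:flow}
dZ_t=\big(X-\nabla v_t*\gamma(Z_t)\big)\,dt+\sqrt{2\tau}\,dW_t .
\end{equation}
We put $Y_t:=\nabla v_t(Z_t+\Gamma)$, so that $(X,Y_t)$ couples $\mu$ and $\nu$ at all times.
\end{definition}

Does this flow settle down, and if so, which coupling does it produce? The lift is what makes the question relevant to martingale transport. Each particle keeps its label $X$ forever, so
\[
\frac d{dt}\E[Z_t\,|\,X]=X-\E[Y_t\,|\,X].
\]
The temperature does not appear in this identity, and a state that is stationary in law should therefore give an exact martingale. We define such states by the stationary Fokker--Planck equation, without asking for any moment of $Z$.

\begin{definition}\label{def:eq}
Let $X\sim\mu$, let $\Gamma\sim\gamma$ be independent of $(X,Z)$, and let $v$ be convex with $Y:=\nabla v(Z+\Gamma)\sim\nu$. We call $(X,Z,\Gamma,Y)$ an \emph{equilibrium} at temperature $\tau$ if
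\[
\E\big[\tau\Delta\varphi(Z)+(X-Y)\cdot\nabla\varphi(Z)\,\big|\,X\big]=0\qquad\text{for all }\varphi\in C_c^\infty(\R^d).
\]
\end{definition}

For $\kappa\in\Mcal(\mu,\nu)$ and a lower semicontinuous convex $\psi$ which is finite $\mu$-a.e., the \emph{Jensen gap} is
\[
J_\kappa(\psi):=\int\Big(\int\psi\,d\kappa_x-\psi(x)\Big)\mu(dx)\in[0,\infty].
\]
If $d\ge2$ and $\psi\notin L^1(\mu)$, it can depend on $\kappa$ \cite{BHP}. We call an equilibrium \emph{maximal} if $\Law(X,Y)$ maximizes $\kappa\mapsto J_\kappa(v^*)$ over $\Mcal(\mu,\nu)$, where $v^*$ is the convex conjugate.

\subsection{Main results}

We first describe the equilibria.

\begin{theorem}\label{thm:eq}
Let $\tau>0$.
\begin{enumerate}[label=(\roman*)]
\item In every equilibrium, the law of $Z$ given $X=x$ has a density proportional to $\exp\{(x\cdot z-v*\gamma(z))/\tau\}$, and $\Law(X,Y)$ is a martingale transport equivalent to $\mu\otimes\nu$.
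\item An equilibrium exists if and only if $(\mu,\nu)$ is irreducible. In that case there is a maximal one, and its law is unique up to translations of $Z$.
\item If $d=1$, or if $\supp\mu$ is a compact subset of $I$, then every equilibrium is maximal. For every $d\ge2$ there is a compactly supported irreducible pair which has a non-maximal equilibrium at all sufficiently small temperatures.
\end{enumerate}
\end{theorem}

We denote the maximal equilibrium by $(X,Z^\tau,\Gamma,Y^\tau)$ and put $\pi^\tau:=\Law(X,Y^\tau)$. Our main result says that irreducibility alone decides the long-time behaviour, and that the flow always selects the maximal equilibrium. We write $\|\cdot\|$ for the $L^2$-norm.

\begin{theorem}\label{thm:main}
Let $\tau>0$ and $Z_0\in L^2$. Equation \eqref{eq:flow} has a unique solution, and there is $C<\infty$ such that
\[
\big\|\E[Y_t\,|\,X]-X\big\|\le C/\sqrt t,\qquad t\ge1.
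\]
\begin{enumerate}[label=(\roman*)]
\item If $(\mu,\nu)$ is irreducible, there are $c_t\in\R^d$ such that
\[
(X,Z_t-c_t,\Gamma,Y_t)\longrightarrow(X,Z^\tau,\Gamma,Y^\tau)\quad\text{in law as }t\to\infty.
\]
In particular $\Law(X,Y_t)\to\pi^\tau$ in $\Wcal_2$. If $\supp\mu$ is a compact subset of $I$, then $c_t$ can be taken constant.
\item If $(\mu,\nu)$ is not irreducible, then $(Z_{t_n}-c_n)_n$ is not tight for any choice of $t_n\to\infty$ and $c_n\in\R^d$.
\end{enumerate}
\end{theorem}

It remains to identify the limit. Let $\Ent(\rho)=\int\rho\log\rho\,dz$, with value $+\infty$ if $\rho$ has no density. For $p\in\Pcal_2(\R^d)$ put
\[
\Phi_\tau(p):=\inf_{\rho\in\Pcal_2(\R^d)}\big\{\MCov(\rho*\gamma,p)-\bary(\rho)\cdot\bary(p)+\tau\Ent(\rho)\big\}.
\]
Without the entropy term this is the reward $\MCov(p,\gamma)$ of \eqref{eq:P}.

\begin{theorem}\label{thm:temp}
Let $(\mu,\nu)$ be irreducible.
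\begin{enumerate}[label=(\roman*)]
\item Every $\kappa\in\Mcal(\mu,\nu)$ other than $\pi^\tau$ satisfies $\int[\Phi_\tau(\kappa_x)-\Phi_\tau(\pi^\tau_x)]\,\mu(dx)<0$.
\item We have
\[
P(\mu,\nu)-d\tau\le\E[\Gamma\cdot Y^\tau]\le\int\MCov(\pi^\tau_x,\gamma)\,\mu(dx)\le P(\mu,\nu),
\]
and $\pi^\tau\to\pi^{\rm SBM}$ in $\Wcal_2$ as $\tau\to0$.
\item The path $\tau\mapsto\pi^\tau$ is $\Wcal_2$-continuous and has a limit $\pi^\infty\in\Mcal(\mu,\nu)$ as $\tau\to\infty$. There is a convex $v\colon\R^d\to(-\infty,\infty]$ with
\[
\pi^\infty_x=(\nabla v)_\#\frac{e^{x\cdot z-v(z)}\,dz}{\int e^{x\cdot z'-v(z')}\,dz'}\qquad\text{for $\mu$-a.e.\ }x.
\]
The map $(\mu,\nu)\mapsto\pi^\infty$ commutes with all invertible affine maps of $\R^d$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:flow} has no confining potential, and in general we have no moment bound on $Z^\tau$. So Theorem \ref{thm:main} cannot be obtained by comparison with a stationary solution in $L^2$. We compare the flow with a dilation of itself instead, which shows that its law moves at speed $O(t^{-1/2})$. The derivative of $\|Z_t\|^2$ controls the Jensen gaps of $v_t^*$, and this gives both compactness and the selection of the maximal equilibrium. The existence of equilibria is a consequence of the same argument. We do not obtain a rate for the convergence in law.

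\subsection{Related literature}

For the flow without noise, \cite{BPS} proves exponential convergence when $d=1$, under additional assumptions on $\nu$. Ercan \cite[Theorem 18.9]{Er} has since obtained exponential convergence from bounded initial values in every dimension. An iterative scheme for Bass potentials is analysed in \cite{HJLOP}. Compactness of normalized potentials under irreducibility is a theme of \cite{BBST,ST}, and our notion of maximality is modelled on the relaxed dual problem as stated in \cite{BHP}.

Entropy enters martingale transport in other ways through martingale Schr\"odinger bridges \cite{NW}, where it is the entropy of the coupling, and through the Schr\"odinger--Bass bridge (see \cite{HPT}), where a drift is allowed. Here it is the entropy of the hidden variable $Z$ given $X$. A Langevin dynamics for classical entropic transport is studied in \cite{CLP}. The theory of mean-field Langevin dynamics in \cite{HRSS} assumes confinement and convexity along mixtures, whereas $\alpha\mapsto\MCov(\alpha*\gamma,\nu)$ is concave along mixtures. We know of no earlier study of \eqref{eq:flow}.

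For $\mu=\delta_0$, the formula for $\pi^\infty$ says that $\nu$ is the moment measure of $v$, in the sense of Cordero-Erausquin and Klartag \cite{CEK}; see also \cite{BB}. The functional $\Phi_\tau$ is a smoothed version of the one used for moment measures by Santambrogio \cite{Sa}. The integration by parts behind the martingale property is that of Diaconis and Ylvisaker \cite{DY} for conjugate priors. The error $d\tau$ parallels a bound in simulated annealing \cite{KV}. The idea of bounding a time derivative through scaling goes back to B\'enilan and Crandall \cite{BC}.

\section{Structure of the equilibria}

It is convenient to move the temperature from $W$ to $\Gamma$. Put $\sigma:=1/\tau$, and replace $Z_t$ by $Z_{\tau t}/\tau$ and $v$ by $v(\tau\,\cdot)/\tau$. This divides $v^*$ by $\tau$ and turns \eqref{eq:flow} into
\begin{equation}\label{eq:flow2}
dZ_t=(X-A_\sigma(Z_t))\,dt+\sqrt2\,dW_t,\qquad A_\sigma(Z):=\E[\nabla v(Z+\sigma\Gamma)\,|\,Z],
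\end{equation}
where $\nabla v$ is the Brenier map from $\Law(Z+\sigma\Gamma)$ to $\nu$. We use this normalization from now on. Infinite temperature corresponds to $\sigma=0$.

\subsection{The Gibbs form}

\begin{definition}
Let $\sigma\ge0$. A \emph{$\sigma$-state} consists of random vectors $(X,Z,\Gamma,Y)$ and a proper lower semicontinuous convex function $v$, such that $X\sim\mu$, $Y\sim\nu$, $\Gamma\sim\gamma$ is independent of $(X,Z)$, and $Y\in\partial v(\xi)$ a.s., where $\xi:=Z+\sigma\Gamma$.
\end{definition}

Given a state, we write
\[
\psi:=v^*,\qquad u(z):=\E[v(z+\sigma\Gamma)],\qquad G:=v(\xi)+\psi(X)-\xi\cdot X\ge0,\qquad\pi:=\Law(X,Y).
\]
We denote by $\E_x$ the expectation given $X=x$, and by $\rho_x$ the corresponding law of $Z$. Three elementary facts will be used repeatedly.

First, $\psi$ is finite $\nu$-a.e., hence on $I$. If $\psi\le M$ on the closed ball of radius $\delta$ around $x$, then by the inequalities of Jensen and Fenchel
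\begin{equation}\label{eq:coercive}
u(z)\ge v(z)\ge x\cdot z+\delta|z|-M,\qquad z\in\R^d.
\end{equation}
Second, if $\psi(X)<\infty$, then Fenchel's equality gives
\begin{equation}\label{eq:fenchel}
\psi(Y)-\psi(X)+G=\xi\cdot(Y-X).
\end{equation}
Third, let $\sigma>0$. Then $\xi$ has a positive density, so $v$ is finite and $Y=\nabla v(\xi)$. As $Y\in L^2$, the map $\nabla v$ is square integrable under $\Law(z_0+\sigma\Gamma)$ for some $z_0$. By Cauchy--Schwarz, $|\nabla v(z)|e^{R|z|-|z|^2/2\sigma^2}$ is integrable for all $R$. The same holds for $|v|$, since $v$ has an affine minorant and $v(z)\le v(0)+z\cdot\nabla v(z)$. Hence $u$ is finite and smooth, and $\E[Y|X,Z]=\nabla u(Z)$.

Consider the following two conditions, each required for all $\varphi\in C_c^\infty(\R^d)$:
\begin{align}
\E[\Delta\varphi(Z)+(X-Y)\cdot\nabla\varphi(Z)\,|\,X]&=0,\label{eq:stat}\\
\E[\nabla\varphi(Z)+(X-Y)\varphi(Z)\,|\,X]&=0.\label{eq:flux}
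\end{align}
Applying \eqref{eq:flux} to the partial derivatives of $\varphi$ gives \eqref{eq:stat}. We call a $\sigma$-state satisfying \eqref{eq:flux} a \emph{$\sigma$-equilibrium}. By the next lemma, this agrees with Definition \ref{def:eq} when $\sigma>0$.

\begin{lemma}\label{lem:gibbs}
Suppose that a $\sigma$-state satisfies \eqref{eq:flux}, or that $\sigma>0$ and it satisfies \eqref{eq:stat}. Then for $\mu$-a.e.\ $x$ the measure $\rho_x$ has a density in $W^{1,1}(\R^d)$ proportional to $e^{x\cdot z-u(z)}$, and
\begin{equation}\label{eq:ibp}
\E_x[Y|Z]=\nabla u(Z),\qquad\E_x[Y]=x,\qquad\E_x[Z\cdot(Y-x)]=d.
\end{equation}
Moreover \eqref{eq:flux} holds, $\pi$ is equivalent to $\mu\otimes\nu$, the pair $(\mu,\nu)$ is irreducible, $\mu(I)=1$, and
\begin{equation}\label{eq:balance}
J_\pi(\psi)+\E[G]=d+\sigma\E[\Gamma\cdot Y].
\end{equation}
\end{lemma}

\begin{proof}
By separability, for $\mu$-a.e.\ $x$ the assumed condition holds under $\E_x$ for all $\varphi$ at once, and $\E_x|Y|^2<\infty$. Fix such an $x$ and put $U(z):=u(z)-x\cdot z$.

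Let $\sigma>0$. Use \eqref{eq:stat} with $\varphi=R\chi(\cdot/R)$, where $\chi\in C_c^\infty$ equals a coordinate function near $0$. Letting $R\to\infty$ gives $\E_x[Y]=x$. Since $\xi$ has a positive density also given $X=x$, the measure $\pi_x$ is equivalent to $\nu$. Its barycenter $x$ thus lies in $I$, and $e^{-U}$ is integrable by \eqref{eq:coercive}. Now \eqref{eq:stat} reads $\Delta\rho_x+\operatorname{div}(\rho_x\nabla U)=0$. By Weyl's lemma $\rho_x=fe^{-U}$, with $f\ge0$ smooth and $\operatorname{div}(e^{-U}\nabla f)=0$. Testing against $\eta^2/(1+f)$, where $\eta\in C_c^\infty$, and using Cauchy--Schwarz, we get
\[
\int\eta^2|\nabla\log(1+f)|^2e^{-U}\,dz\le4\int|\nabla\eta|^2e^{-U}\,dz.
\]
Letting $\eta\to1$ with $\|\nabla\eta\|_\infty\to0$ shows that $f$ is constant.

Let $\sigma=0$. Then \eqref{eq:flux} says that the distributional gradient of $\rho_x$ is the finite measure $(x-\E_x[Y|Z=\cdot\,])\rho_x$. So $\rho_x$ is a function of bounded variation. Its gradient is therefore absolutely continuous, and $\rho_x\in W^{1,1}$. Since $v(Z)<\infty$, the interior $O$ of $\{v<\infty\}$ is non-empty and carries $\rho_x$, and $Y=\nabla v(Z)$ a.s. On the connected set $O$ the function $U$ is locally Lipschitz and $\nabla(e^U\rho_x)=0$. Hence $\rho_x$ is proportional to $e^{-U}$.

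In both cases $\nabla\rho_x=(x-\nabla u)\rho_x$, where $\nabla u\in L^2(\rho_x)$, and $\rho_x$ has all moments because it is log-concave. Integration by parts gives \eqref{eq:flux} and \eqref{eq:ibp}. The $\rho_x$ are mutually equivalent, hence so are the $\pi_x$, and so they are equivalent to their mixture $\nu$. This implies irreducibility and $\mu(I)=1$. Finally, \eqref{eq:balance} follows by applying $\E_x$ to \eqref{eq:fenchel} and integrating in $x$.
\end{proof}

This proves Theorem \ref{thm:eq}(i). By \eqref{eq:balance}, a $\sigma$-equilibrium is maximal if and only if
\begin{equation}\label{eq:max}
J_\kappa(\psi)+\E[G]\le d+\sigma\E[\Gamma\cdot Y]\qquad\text{for all }\kappa\in\Mcal(\mu,\nu).
\end{equation}

\subsection{Optimality and uniqueness}

The next lemma is the tangent inequality for McCann's displacement convexity \cite{Mc97}. Since we need its equality case, we give the proof, which follows that of \cite[Theorem 8]{CEK}.

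\begin{lemma}\label{lem:tangent}
Let $\rho=e^{-U}\in W^{1,1}(\R^d)$ be a probability density with $U$ convex and $\nabla U\in L^2(\rho)$. Let $\rho'\in\Pcal_2(\R^d)$ have finite entropy, and let $T$ be the Brenier map from $\rho$ to $\rho'$. Then
\[
\int T\cdot\nabla U\,d\rho\ge d+\Ent(\rho)-\Ent(\rho'),
\]
with equality only if $T$ is a translation.
\end{lemma}

\begin{proof}
Write $T=\nabla\phi$, with $\phi$ convex and finite on the interior $O$ of $\{U<\infty\}$. For large $k$, the function $\phi_k(z):=\sup_{|w|\le k}(z\cdot w-\phi^*(w))$ is convex and $k$-Lipschitz. We have $\nabla\phi_k=T$ wherever $|T|\le k$, hence $|\nabla\phi_k|\le|T|$ a.e.\ on $O$.

Let $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$. As $\Delta\phi_k\ge0$ and $(1-\chi)\rho$ is a non-negative element of $W^{1,1}$, we have for large $k$
\[
\int\nabla\phi_k\cdot\nabla U\,d\rho=-\int\nabla\phi_k\cdot\nabla\rho\,dz\ge-\int\nabla\phi_k\cdot\nabla(\chi\rho)\,dz=\int\chi\rho\,d(\Delta\phi),
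\]
where $\Delta\phi$ is the distributional Laplacian. Let $k\to\infty$, by dominated convergence, and then let $\chi\uparrow1_O$. Writing $D^2\phi$ for the Alexandrov Hessian, we obtain
\[
\int T\cdot\nabla U\,d\rho\ge\int_O\rho\,d(\Delta\phi)\ge\int\operatorname{tr}D^2\phi\,d\rho\ge d+\int\log\det D^2\phi\,d\rho.
\]
The last integral equals $\Ent(\rho)-\Ent(\rho')$, because $\rho=\rho'(T)\det D^2\phi$ holds $\rho$-a.e.\ \cite[Theorem 4.4]{Mc97}. In case of equality, the distributional Hessian of $\phi$ has no singular part in $O$, and $D^2\phi=\mathrm{Id}$ a.e. Then $T$ is a translation.
\end{proof}

Let $\rho^\sigma$ denote the convolution of $\rho$ with $\Law(\sigma\Gamma)$, and set
\[
F(\rho,p):=\MCov(\rho^\sigma,p)-\bary(\rho)\cdot\bary(p)+\Ent(\rho),\qquad\Phi(p):=\inf_{\rho\in\Pcal_2(\R^d)}F(\rho,p).
\]
The function $\Phi$ is upper semicontinuous for $\Wcal_2$, hence measurable. For $\sigma=1/\tau$, scaling gives $\Phi_\tau=\tau\Phi-d\tau\log\tau$.

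\begin{proposition}\label{prop:unique}
Let $\sigma\ge0$. For a maximal $\sigma$-equilibrium and $\kappa\in\Mcal(\mu,\nu)\setminus\{\pi\}$ we have
\begin{equation}\label{eq:opt}
\int[\Phi(\kappa_x)-\Phi(\pi_x)]\,\mu(dx)\in[-\infty,0).
\end{equation}
Any two maximal $\sigma$-equilibria have the same law up to a translation of $Z$.
\end{proposition}

\begin{proof}
Fix $x$ as in Lemma \ref{lem:gibbs}. Let $\rho'\in\Pcal_2(\R^d)$ have finite entropy, and let $T$ be the Brenier map from $\rho_x$ to $\rho'$. By Lemma \ref{lem:tangent} and \eqref{eq:ibp},
\begin{align*}
F(\rho',\pi_x)&\ge\E_x[T(Z)\cdot(Y-x)]+\sigma\E_x[\Gamma\cdot Y]+\Ent(\rho')\\
&\ge d+\sigma\E_x[\Gamma\cdot Y]+\Ent(\rho_x)=F(\rho_x,\pi_x).
\end{align*}
The last equality uses that $(\xi,Y)$ is an optimal coupling given $X=x$. So $\Phi(\pi_x)=F(\rho_x,\pi_x)$ is finite, and every minimizer of $F(\cdot,\pi_x)$ is a translate of $\rho_x$.

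Next, Fenchel's inequality gives $\MCov(\rho_x^\sigma,p)\le\int v\,d\rho_x^\sigma+\int\psi\,dp$. Since $\rho_x^\sigma$ has a density, equality holds exactly for $p=(\nabla v)_\#\rho_x^\sigma=\pi_x$. Therefore
\[
\Phi(\kappa_x)-\Phi(\pi_x)\le F(\rho_x,\kappa_x)-F(\rho_x,\pi_x)\le\int\psi\,d(\kappa_x-\pi_x),
\]
and the second inequality is strict unless $\kappa_x=\pi_x$. By maximality, the right-hand side is $\mu$-integrable with integral $J_\kappa(\psi)-J_\pi(\psi)\le0$. This proves \eqref{eq:opt}.

Mark a second maximal equilibrium by primes. Applying \eqref{eq:opt} in both directions gives $\pi'=\pi$. So, for a typical $x$, the measure $\rho'_x$ minimizes $F(\cdot,\pi_x)$ and is the translate of $\rho_x$ by some vector $c$. This means that $u'=u(\cdot-c)+a$ a.e.\ for a constant $a$, and so the same $c$ works for $\mu$-a.e.\ $x$. If $\sigma=0$ we are done. If $\sigma>0$, then $v'-v(\cdot-c)-a$ has vanishing Gaussian convolution, and it is zero by uniqueness of the two-sided Laplace transform.
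\end{proof}

\section{The noisy flow}

\subsection{Existence and speed}

In this subsection $\sigma>0$, and $(\mu,\nu)$ need not be irreducible. Let $\Gcal$ be a sigma-algebra, independent of $\Gamma$, for which $X$, $Z_0$ and $W$ are measurable. Put $m^2:=\int|y|^2\,d\nu$. Constants $C$ depend only on $d$, $\sigma$, $m$ and $\|Z_0\|$.

For $\theta=1$, the next lemma is essentially the convexity and differentiability of $V$ proved in \cite{BPS}. The new point is that changing $\sigma$ destroys monotonicity only to second order.

\begin{lemma}\label{lem:monotone}
The map $A_\sigma$ is continuous on $L^2(\Gcal;\R^d)$ and $\|A_\sigma(Z)\|\le m$. For $\theta\in[\frac12,1]$ and $Z,Z'\in L^2(\Gcal;\R^d)$,
\begin{equation}\label{eq:monotone}
\E\big[(Z-Z')\cdot(A_\sigma(Z)-A_{\theta\sigma}(Z'))\big]\ge-C(1-\theta)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=Z+\sigma\Gamma$ and $Y=\nabla v(\xi)\sim\nu$, so that $A_\sigma(Z)=\E[Y|\Gcal]$. This gives the bound. If $Z_n\to Z$ in $L^2$, the corresponding variables $Y_n$ satisfy $\E[\xi\cdot Y_n]\ge\E[\xi\cdot Y]-2m\|Z_n-Z\|$. By uniqueness of the optimal coupling, the last two coordinates of any limit in law of $(\xi,Y,Y_n)$ coincide. So $Y_n\to Y$ in probability, and also in $L^2$ since all these variables have law $\nu$.

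We turn to \eqref{eq:monotone}. Both $v(\xi)$ and $\psi(Y)$ are integrable, since they have integrable lower bounds and their sum is $\xi\cdot Y$. For $s\in[\frac12,1]$ put
\[
f(s):=\E[v(Z+s\sigma\Gamma)]+\int\psi\,d\nu.
\]
This is finite because $\Law(s\Gamma)\le2^d\gamma$. We have $f(1)=\E[\xi\cdot Y]$ and $f(1)-f(\theta)=\int_\theta^1g(s)\,ds$, where, by a change of variables,
\[
g(s)=\sigma\E[\Gamma\cdot\nabla v(Z+s\sigma\Gamma)]=\sigma\E[\ell_s(\Gamma)\cdot Y],\qquad\ell_s(w):=s^{-d-1}w\,e^{-(s^{-2}-1)|w|^2/2}.
\]
Since $|\partial_s\ell_s(w)|\le C(1+|w|^3)$, Cauchy--Schwarz gives $|g(s)-g(1)|\le C(1-s)$.

Let $Y'\sim\nu$ be the image of $Z'+\theta\sigma\Gamma$ under its Brenier map. By Fenchel's inequality,
\[
\E[(Z+\theta\sigma\Gamma)\cdot Y']\le f(\theta)\le\E[(Z+\theta\sigma\Gamma)\cdot Y]+C(1-\theta)^2.
\]
By optimality of $Y'$, also $\E[(Z'+\theta\sigma\Gamma)\cdot Y]\le\E[(Z'+\theta\sigma\Gamma)\cdot Y']$. Adding the two inequalities gives $\E[(Z-Z')\cdot(Y-Y')]\ge-C(1-\theta)^2$, which is \eqref{eq:monotone}.
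\end{proof}

By a solution of \eqref{eq:flow2} we mean an adapted, $L^2$-continuous process satisfying its integrated form. The drift is then $L^2$-continuous and has a progressive version, so It\^o's formula applies.

\begin{lemma}\label{lem:exist}
Equation \eqref{eq:flow2} has a unique solution, and $\Law(X,Z_t)$ is determined by $\Law(X,Z_0)$. For two solutions with the same $X$ and $W$, the distance $\|Z_t-Z'_t\|$ is non-increasing. The same holds with any other constant in front of $dW_t$.
\end{lemma}

\begin{proof}
By \eqref{eq:monotone} with $\theta=1$, the map $A_\sigma$ is monotone. This gives the contraction property and uniqueness. For $h\le1$ let $Z^h$ be the Euler scheme, in which the drift is frozen at the last multiple $t_h$ of $h$ before $t$. Then $\|Z^h_t-Z^h_{t_h}\|\le C\sqrt h$, and monotonicity yields
\[
\frac d{dt}\|Z^h_t-Z^k_t\|^2\le4m\big(\|Z^h_t-Z^h_{t_h}\|+\|Z^k_t-Z^k_{t_k}\|\big)\le C(\sqrt h+\sqrt k).
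\]
So $Z^h$ converges in $L^2$ as $h\to0$, locally uniformly in time. The limit is a solution by continuity of $A_\sigma$. The claim about laws holds for the scheme and passes to the limit.
\end{proof}

Each $(X,Z_t,\Gamma,Y_t)$ is a $\sigma$-state, and we write $\psi_t$ and $G_t$ accordingly. By It\^o's formula,
\[
e(t):=-\frac12\frac d{dt}\|Z_t\|^2=\E[Z_t\cdot(Y_t-X)]-d.
\]
We saw that $\psi_t\in L^1(\nu)$, so $\psi_t\in L^1(\mu)$ by the convex order. Taking expectations in \eqref{eq:fenchel} therefore gives
\begin{equation}\label{eq:energy}
J_\kappa(\psi_t)+\E[G_t]=d+\sigma\E[\Gamma\cdot Y_t]+e(t)\qquad\text{for all }\kappa\in\Mcal(\mu,\nu).
\end{equation}
The left-hand side is non-negative. Hence $-e(t)\le d+\sigma m\sqrt d$, and
\begin{equation}\label{eq:growth}
\|Z_t\|\le C\sqrt t,\qquad t\ge1.
\end{equation}

\begin{proposition}\label{prop:speed}
For $t\ge1$, $c\in\R^d$, $\varphi\in C_c^\infty(\R^d)$ and measurable $g$ with $|g|\le1$, we have
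\begin{gather}
\|\E[Y_t|X]-X\|\le C/\sqrt t,\label{eq:defect}\\
\big|\E\big[g(X)\big(\Delta\varphi(Z_t-c)+(X-Y_t)\cdot\nabla\varphi(Z_t-c)\big)\big]\big|\le C\|\nabla\varphi\|_\infty/\sqrt t,\label{eq:almost}\\
|e(t)|\le C\|Z_t\|/\sqrt t.\label{eq:e}
\end{gather}
\end{proposition}

\begin{proof}
Let $t<s\le2t$ and $\theta:=t/s$. Since $A_{\theta\sigma}(\theta Z)=A_\sigma(Z)$, the process $r\mapsto\theta Z_{r/\theta}$ solves
\[
dZ'_r=(X-A_{\theta\sigma}(Z'_r))\,dr+\sqrt{2\theta}\,dW'_r,\qquad Z'_0=\theta Z_0,
\]
for the Brownian motion $W'_r=\sqrt\theta\,W_{r/\theta}$. Let $Z'$ be the solution of this equation driven by $W$ instead. By Lemma \ref{lem:exist}, $(X,Z'_t/\theta)$ has the law of $(X,Z_s)$. It\^o's formula and \eqref{eq:monotone} give
\[
\frac d{dr}\|Z_r-Z'_r\|^2\le C(1-\theta)^2+2d(1-\sqrt\theta)^2\le C(1-\theta)^2.
\]
Thus $\|Z_t-Z'_t\|\le C(1-\theta)\sqrt t$. Together with \eqref{eq:growth},
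\[
\|Z'_t/\theta-Z_t\|\le2\|Z'_t-Z_t\|+2(1-\theta)\|Z_t\|\le C\,\frac{s-t}{\sqrt t}.
\]

Now let $H(X,Z)$ be any function of $\Law(X,Z)$ which is $L$-Lipschitz in $Z\in L^2$. We have shown that $|H(X,Z_s)-H(X,Z_t)|\le CL(s-t)/\sqrt t$. Apply this to $\E[h(X)\cdot Z]$ with $\|h(X)\|\le1$, to $\E[g(X)\varphi(Z-c)]$, and to $\|Z\|$. Dividing by $s-t$, letting $s\downarrow t$ and using It\^o's formula gives the three estimates.
\end{proof}

\subsection{Auxiliary compactness results}

\begin{lemma}\label{lem:support}
If $(\mu,\nu)$ is irreducible, there is $\hat\kappa\in\Mcal(\mu,\nu)$ with $\supp\hat\kappa_x=\supp\nu$ for $\mu$-a.e.\ $x$. In particular $\mu(I)=1$.
\end{lemma}

\begin{proof}
Let $B$ be a ball with $\nu(B)>0$. Since $\Mcal(\mu,\nu)$ is stable under countable convex combinations, the function $\kappa\mapsto\mu(\{x:\kappa_x(B)>0\})$ attains its maximum. This maximum is $1$, since otherwise irreducibility would let us increase it by mixing with another transport. Now mix maximizers over all such balls with rational centre and radius.
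\end{proof}

\begin{proposition}\label{prop:compact}
Let $\hat\kappa$ be any transport as in Lemma \ref{lem:support}, and let $\sigma_n\to\sigma\in[0,\infty)$. Let $(X_n,Z_n,\Gamma_n,Y_n)$ be $\sigma_n$-states for marginals $(\mu_n,\nu_n)$ which converge to $(\mu,\nu)$ in $\Wcal_2$, with $\supp\nu_n=\supp\nu$. Assume that, for some set $S$ with $\mu(S)>0$,
\begin{equation}\label{eq:hyp}
\sup_n\Big\{\int_S\Big(\int\psi_n\,d\hat\kappa_x-\psi_n(x)\Big)\mu(dx)+\E[G_n]\Big\}<\infty.
\end{equation}
Then there are $c_n\in\R^d$ and a subsequence along which $(X_n,Z_n-c_n,\Gamma_n,Y_n)$ converges in law to a $\sigma$-state. Along it, $\E[\Gamma_n\cdot Y_n]\to\E[\Gamma\cdot Y]$ and
\begin{equation}\label{eq:lsc}
J_\kappa(\psi)+\E[G]\le\liminf_n\big(J_\kappa(\psi_n)+\E[G_n]\big)\qquad\text{for all }\kappa\in\Mcal(\mu,\nu).
\end{equation}
If the given states are equilibria, so is the limit.
\end{proposition}

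\begin{proof}
By Fatou's lemma there are a subsequence, a constant $M$, and a point $x_0\in I$ such that $p:=\hat\kappa_{x_0}$ has barycenter $x_0$ and support $\supp\nu$, and $\int\psi_n\,dp-\psi_n(x_0)\le M$. Pick $c_n\in\partial\psi_n(x_0)$. Subtract the corresponding tangent from $\psi_n$, and subtract $c_n$ from $Z_n$. This produces a state with the same $G_n$ and the same Jensen gaps. So we may assume that $c_n=0$, $\psi_n\ge0$ and $\int\psi_n\,dp\le M$.

A compact set $K\subset I$ lies in the interior of the convex hull of finitely many points $y_j\in\supp\nu$. It stays in the convex hull when each $y_j$ is moved within a sufficiently small ball $B_j$ around it. Each $B_j$ contains a point where $\psi_n\le M/p(B_j)$. By convexity, $\sup_n\sup_K\psi_n<\infty$.

Hence, along a further subsequence, $\psi_n$ epi-converges to a proper lower semicontinuous convex $\psi\ge0$, the convergence is locally uniform on $I$, and $v_n$ epi-converges to $v:=\psi^*$ \cite[Theorems 7.6, 7.17 and 11.34]{RW}. In particular,
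\begin{equation}\label{eq:epi}
\psi(y)\le\liminf_n\psi_n(y_n),\qquad v(z)\le\liminf_nv_n(z_n)\qquad\text{whenever }y_n\to y,\ z_n\to z.
\end{equation}

For compact $K\subset I$, \eqref{eq:coercive} gives $G_n\ge\delta_K|\xi_n|-M_K$ on $\{X_n\in K\}$, with $\delta_K>0$ and $M_K$ independent of $n$. Since $\mu_n\to\mu$, $\mu(I)=1$ and $\sup_n\E[G_n]<\infty$, the sequence $(Z_n)$ is tight. We pass to a subsequence converging in law and, by Skorokhod's representation, assume that it converges a.s.\ to $(X,Z,\Gamma,Y)$.

By \eqref{eq:epi} we have $v(\xi)+\psi(Y)\le\lim_n\xi_n\cdot Y_n=\xi\cdot Y$. Thus $Y\in\partial v(\xi)$, and the limit is a $\sigma$-state. Likewise $G\le\liminf_nG_n$. For $x\in I$ we have $\psi_n(x)\to\psi(x)$ and $\int\psi\,d\kappa_x\le\liminf_n\int\psi_n\,d\kappa_x$, so Fatou's lemma gives \eqref{eq:lsc}. Finally, $X_n$, $Y_n$ and $\Gamma_n\cdot Y_n$ are uniformly integrable. This gives the convergence of $\E[\Gamma_n\cdot Y_n]$. It also shows that \eqref{eq:flux}, tested against bounded continuous functions of $X$, passes to the limit.
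\end{proof}

\subsection{Postponed proofs}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:eq}(ii)]
Well-posedness is Lemma \ref{lem:exist}, and the bound on $\E[Y_t|X]-X$ is \eqref{eq:defect}. In Steps 1--3 we assume that $(\mu,\nu)$ is irreducible.

\emph{Step 1: limit points exist and are equilibria.} By \eqref{eq:growth} and \eqref{eq:e}, the function $e$ is bounded on $[1,\infty)$. So \eqref{eq:energy} with $\kappa=\hat\kappa$ yields \eqref{eq:hyp} along any sequence $t_n\to\infty$. By Proposition \ref{prop:compact}, a subsequence of $(X,Z_{t_n}-c_n,\Gamma,Y_{t_n})$ converges in law to a $\sigma$-state. Since \eqref{eq:almost} is uniform in $c$, the limit satisfies \eqref{eq:stat}, and it is an equilibrium by Lemma \ref{lem:gibbs}. By \eqref{eq:lsc} and \eqref{eq:energy}, it satisfies
\begin{equation}\label{eq:limit}
J_\kappa(\psi)+\E[G]\le d+\sigma\E[\Gamma\cdot Y]+\liminf_ne(t_n)\qquad\text{for all }\kappa\in\Mcal(\mu,\nu),
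\end{equation}
where the lower limit is taken along the subsequence.

\emph{Step 2: limit points are maximal.} Choose $t_n$ with $e(t_n)\to\liminf_{t\to\infty}e(t)$. Taking $\kappa=\pi$ in \eqref{eq:limit} and comparing with \eqref{eq:balance}, we find $\liminf_{t\to\infty}e(t)\ge0$. By the definition of $e$, this improves \eqref{eq:growth} to $\|Z_t\|^2=o(t)$. Inserting this into \eqref{eq:e} gives $e(t)\to0$. So for every sequence $t_n\to\infty$, inequality \eqref{eq:limit} is \eqref{eq:max}.

In particular a maximal equilibrium exists. Together with Lemma \ref{lem:gibbs} and Proposition \ref{prop:unique}, this proves Theorem \ref{thm:eq}(ii).

\emph{Step 3: convergence.} Fix a maximal equilibrium $(X,Z,\Gamma,Y)$, and let $D$ metrize weak convergence. By Steps 1 and 2 and Proposition \ref{prop:unique},
\[
\inf_{c\in\R^d}D\big(\Law(X,Z_t-c,\Gamma,Y_t),\Law(X,Z,\Gamma,Y)\big)
\]
tends to zero along a subsequence of every sequence $t_n\to\infty$. It thus tends to zero as $t\to\infty$, and this provides the vectors $c_t$. Since the marginals of $\Law(X,Y_t)$ are fixed, its weak convergence implies convergence in $\Wcal_2$.

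Suppose that $\supp\mu$ is a compact subset of $I$. By \eqref{eq:coercive}, the second moment of the density proportional to $e^{x\cdot z-u(z)}$ is continuous in $x\in I$, so $Z\in L^2$. On an extension of the probability space, start the Langevin diffusion $dZ^*_t=(X-\nabla u(Z^*_t))\,dt+\sqrt2\,dW_t$ with $(X,Z_0^*)\sim(X,Z)$. It is stationary, so it solves \eqref{eq:flow2}. By Lemma \ref{lem:exist}, $\sup_t\|Z_t\|<\infty$. Hence, for large $t$, the $c_t$ are bounded and the $Z_t-c_t$ are uniformly integrable. As $\E[Y_t]=\E[X]$, we have $\E[Z_t]=\E[Z_0]$. Therefore $c_t\to\E[Z_0]-\E[Z]$, and $c_t$ may be replaced by its limit.

\emph{Step 4: the converse.} Suppose that $(Z_{t_n}-c_n)$ is tight for some $t_n\to\infty$. Along a subsequence, $(X,Z_{t_n}-c_n,\Gamma,Y_{t_n})$ converges in law to some $(X,Z,\Gamma,Y)$. Cyclical monotonicity of supports is preserved under weak limits \cite{Mc95}. So, by Rockafellar's theorem, $Y\in\partial v(Z+\sigma\Gamma)$ for a proper lower semicontinuous convex $v$. This $\sigma$-state satisfies \eqref{eq:stat} by \eqref{eq:almost}. By Lemma \ref{lem:gibbs}, the pair $(\mu,\nu)$ is irreducible.
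\end{proof}

\section{Low and high temperature}

\subsection{The two ends of the path}

\begin{proof}[Proof of Theorem \ref{thm:temp}]
Part (i) is \eqref{eq:opt}.

(ii): Consider the maximal $\sigma$-equilibrium, with $\sigma=1/\tau$, and let $\kappa\in\Mcal(\mu,\nu)$. For a typical $x$, let $(\Gamma',Y')$ be an optimal coupling of $\gamma$ and $\kappa_x$, independent of $Z\sim\rho_x$. Taking expectations in $\psi(Y')\ge(Z+\sigma\Gamma')\cdot Y'-v(Z+\sigma\Gamma')$ gives
\[
\int\psi\,d\kappa_x-\psi(x)+\E_x[G]\ge\sigma\MCov(\kappa_x,\gamma).
\]
Integrating in $x$ and using \eqref{eq:max}, we get $\sigma P(\mu,\nu)\le d+\sigma\E[\Gamma\cdot Y^\tau]$. This is the first inequality. The other two hold because $\Gamma$ is independent of $X$ and $\pi^\tau\in\Mcal(\mu,\nu)$.

The laws of $(X,\Gamma,Y^\tau)$ are tight. In any limit $(X,\Gamma,Y)$ as $\tau\to0$, the variable $\Gamma$ is independent of $X$, the law of $(X,Y)$ lies in $\Mcal(\mu,\nu)$, and $\E[\Gamma\cdot Y]=P(\mu,\nu)$. So $\Law(X,Y)$ is optimal in \eqref{eq:P} and equals $\pi^{\rm SBM}$.

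(iii): Let $0<\sigma_n\to\sigma\in[0,\infty)$. By \eqref{eq:max}, the maximal $\sigma_n$-equilibria satisfy \eqref{eq:hyp}. By Proposition \ref{prop:compact}, after translation a subsequence converges to a $\sigma$-equilibrium, which satisfies \eqref{eq:max} because of \eqref{eq:lsc}. By Proposition \ref{prop:unique}, its coupling does not depend on the sequence. For $\sigma>0$ this proves continuity. For $\sigma=0$ it proves that $\pi^\infty$ exists, and Lemma \ref{lem:gibbs} gives its form.

Let $L$ be an invertible matrix and $b\in\R^d$. If $(X,Z,\Gamma,Y)$ is a $0$-equilibrium, then $(LX+b,L^{-\top}Z,\Gamma,LY+b)$ is one for the transformed marginals, with potential $z\mapsto v(L^\top z)+b\cdot z$. The conjugate of this potential is $y\mapsto\psi(L^{-1}(y-b))$. So Jensen gaps, and hence maximality, are preserved. Equivariance now follows from uniqueness.
\end{proof}

\begin{remark}
The path is not constant in general. Let $d=1$, let $\mu$ be carried by $(0,\infty)$ and not be a Dirac mass, and let $\nu$ be the $\mu$-mixture of the Gamma laws with shape $x$ and scale $1$. The potential $v(z)=e^z$ defines a $0$-equilibrium, which is maximal by the argument for $d=1$ below. So $\pi^\infty_x$ is the Gamma law with shape $x$. For a Bass coupling on the line with atomless $\nu$, the ratio $d\kappa_{x'}/d\kappa_x$ is lognormal under $\kappa_x$. Here it is a multiple of a power of a Gamma variable, so $\pi^\infty\ne\pi^{\rm SBM}$.
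\end{remark}

\subsection{Equilibria which the flow does not select}

\begin{proof}[Proof of Theorem \ref{thm:eq}(iii)]
If $\supp\mu$ is a compact subset of $I$, then $\psi\in L^1(\mu)$, and $J_\kappa(\psi)=\int\psi\,d\nu-\int\psi\,d\mu$ for every $\kappa$. If $d=1$, then Taylor's formula and Tonelli's theorem give, as in \cite{BNT},
\[
J_\kappa(\psi)=\int_I\int(y-k)_+\,(\nu-\mu)(dy)\,\psi''(dk).
\]
In both cases the Jensen gap does not depend on $\kappa$, so every equilibrium is maximal.

Let $d\ge2$. Take the pair $(\mu,\nu)$ and the Bass coupling $\kappa\ne\pi^{\rm SBM}$ of Theorem \ref{thm:BHP}, so that
\[
P_0:=\int\MCov(\kappa_x,\gamma)\,\mu(dx)<P(\mu,\nu).
\]
Let $S_n$ be the image of the closed ball of radius $n$ under $\nabla w*\gamma$, and fix $n_0$ with $\mu(S_{n_0})>0$. For $n\ge n_0$ put $\mu_n:=\mu(\cdot\,|S_n)$ and $\kappa^n:=\mu_n(dx)\kappa_x(dy)$, and let $\nu_n$ be the second marginal of $\kappa^n$. The measures $\kappa_x$, $\nu$ and $\nu_n$ are equivalent, so $(\mu_n,\nu_n)$ is irreducible. These pairs converge to $(\mu,\nu)$ in $\Wcal_2$. As observed in \cite{BHP}, $\kappa^n$ is the Bass coupling obtained by conditioning on $\{|B|\le n\}$, and so it is optimal. Hence $P(\mu_n,\nu_n)\to P_0$.

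Consider the maximal equilibria of $(\mu_n,\nu_n)$ at temperature $\tau$. Inequality \eqref{eq:max}, applied to $\kappa^n$, gives \eqref{eq:hyp} with $\hat\kappa=\kappa$ and $S=S_{n_0}$. Proposition \ref{prop:compact} yields an equilibrium of $(\mu,\nu)$ with
\[
\E[\Gamma\cdot Y]=\lim_n\E[\Gamma_n\cdot Y_n]\le\lim_nP(\mu_n,\nu_n)=P_0.
\]
If $d\tau<P(\mu,\nu)-P_0$, then this equilibrium is not maximal, by Theorem \ref{thm:temp}(ii).
\end{proof}

\end{document}
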